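# A one-step proof that averaging over datasets removes multiple-rule bias for unbiased error estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Choosing the classification rule with the smallest estimated error biases the reported error. Yousefi *et al.* (2011) showed that, for unbiased error estimators, this bias tends to zero when errors are averaged over a growing number of independent datasets. Their proof uses two one-sided lemmas, conditions on selecting the best rule, omits the case of ties and gives no rate.

**Results:** We prove the theorem with a single chain of inequalities, applying a classical second-moment argument to the differences between estimated and true errors. For $m$ classifier rule models, $K$ pairwise independent datasets and unbiased error estimates in $[0,1]$, the absolute bias is at most $\sqrt{m/K}$. The populations may differ and the rules may tie. An example with $m=2$ shows that the order $K^{-1/2}$ cannot be improved, and that the theorem contains the weak law of large numbers for uniformly bounded independent variables.

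## 1 INTRODUCTION

Overoptimism is a well-documented hazard in the comparison of classification rules (Boulesteix, 2010; Boulesteix and Strobl, 2009). Yousefi *et al.* (2011) studied the part of it that comes from reporting the smallest of several error estimates, and recommended averaging over datasets before taking the minimum. Their theorem supports this advice: with unbiased error estimators, the bias vanishes as the number of datasets grows. Their argument, which is the only published proof of that theorem known to us, compares the minimum estimate and the selected true error separately with the expected error of the best rule.

General bounds on selection bias are also available. Aven (1985) bounds an expected maximum in terms of variances. Van Hasselt (2013) applies this bound to estimating the largest of several means, and Viakhirev *et al.* (2026) sharpen it under restrictions on dependence. Russo and Zou (2015) and Jiao *et al.* (2016) treat arbitrary selection procedures by information-theoretic methods.

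Our interest is in how little is needed for the theorem. If the true error is subtracted from its estimate *before* selection, then the bias is the mean of one of $m$ centered averages, and it does not matter which one was selected. Its square is at most the sum of all $m$ squares. This last device is classical: it is recorded in Jiao *et al.* (2016, Section VI), and a second-moment bound of the same kind is used for leaderboards by Xu *et al.* (2026, Appendix C). We claim no new inequality. The contribution is the reduction of the whole theorem to one use of this device, which makes both original lemmas, and the general bounds above, unnecessary.

## 2 SYSTEMS AND METHODS

We keep the notation of Yousefi *et al.* (2011). Pairing each of $r$ classification rules $\Psi_i$ with each of $s$ error estimation rules $\Xi_j$ gives $m=rs$ classifier rule models. For $k=1,\ldots,K$, dataset $k$ is a sample of size $n$ from a feature-label distribution $F_k$. Any internal randomization, such as the choice of cross-validation folds, is counted as part of the dataset. The classifier that $\Psi_i$ designs from dataset $k$ has true error $\varepsilon_{\rm true}^{i,k}\in[0,1]$, which $\Xi_j$ estimates by $\varepsilon_{\rm est}^{i,j,k}\in[0,1]$. The estimators are *unbiased* if

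$$E[\varepsilon_{\rm est}^{i,j,k}]=E[\varepsilon_{\rm true}^{i,k}]\quad\text{for all } i,j,k. \tag{1}$$

We assume that the datasets are pairwise independent. Independence is implicit in the original proof, where it supplies the bound $1/K$ on the variance of an average, and Section 3.3 shows that it cannot simply be dropped. Errors computed on the same dataset may be dependent in any way.

Let

$$\varepsilon_{\rm est}^{\min}(K)=\min_{i,j}\frac1K\sum_{k=1}^K\varepsilon_{\rm est}^{i,j,k}, \tag{2}$$

and let $(i_{\min},j_{\min})$ attain the minimum, with any measurable tie-breaking. The multiple-rule bias is

$$B(m,n,K)=E[\varepsilon_{\rm est}^{\min}(K)]-\frac1K\sum_{k=1}^K E[\varepsilon_{\rm true}^{i_{\min},k}]. \tag{3}$$

The theorem to be proved is that Equation (1) implies $\lim_{K\to\infty}B(m,n,K)=0$.

Because $i_{\min}$ is random, the last term of Equation (3) has two readings. We take it to be the ordinary expectation of the true errors of the selected *classifiers*, as in the second lemma of Yousefi *et al.* (2011). One may instead use the expected error of the selected *rule*, as their first lemma requires. This gives

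$$B^*(m,n,K)=E[\varepsilon_{\rm est}^{\min}(K)]-E[T^{i_{\min}}],\qquad T^i=\frac1K\sum_{k=1}^K E[\varepsilon_{\rm true}^{i,k}]. \tag{4}$$

The same proof covers both readings.

## 3 RESULTS AND DISCUSSION

### 3.1 Convergence of the bias

For unbiased estimators and pairwise independent datasets, we prove in Appendix A that

$$|B(m,n,K)|\le\sqrt{\frac mK},\qquad -\frac12\sqrt{\frac mK}\le B^*(m,n,K)\le0. \tag{5}$$

Both biases therefore tend to zero, uniformly in the sample size, the rules and the populations. The number of models may even grow, provided that $m/K\to0$. Equation (5) also supplies a rate of convergence, which Yousefi *et al.* (2011) left open.

Those authors expected averaging to help with nearly unbiased estimators, such as cross-validation. The same argument quantifies this. If the datasets are pairwise independent and every difference $\varepsilon_{\rm est}^{i,j,k}-\varepsilon_{\rm true}^{i,k}$ has mean in $[-\beta,\beta]$ and root-mean-square at most $\rho$, then

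$$|B(m,n,K)|\le\beta+\rho\sqrt{m/K}. \tag{6}$$

### 3.2 Comparison with earlier arguments

The original proof obtains an upper bound from Jensen's inequality. For the lower bound, it orders the rules, takes $\delta$ to be half the gap between the best two, and constructs a high-probability event on which the best rule wins. It then splits two expectations over that event and sends two tolerances to zero. Ties are left to the reader. The gap also depends on $K$ and may shrink to zero, which calls for a further argument. The proof of Theorem A.1 never refers to the best rule, so none of these steps arises.

One could also finish by citing a general bound, once the differences $D^{i,j}$ of Equation (A.1) have been introduced. For centered variables $Z_1,\ldots,Z_m$, Aven's bound states that

$$E[\max_a Z_a]\le\Big(\frac{m-1}{m}\sum_a \mathrm{Var}[Z_a]\Big)^{1/2}.$$

Applied to $D^{i,j}$ and to $-D^{i,j}$, it replaces $m$ by $m-1$ in our bound. This route still needs our variance computation, and the short proof of Aven's bound in Viakhirev *et al.* (2026) uses Samuelson's inequality where we use only the nonnegativity of squares. For mutually independent datasets, Proposition 1 of Russo and Zou (2015) yields $|B|\le\sqrt{2\ln m/K}$, by way of Hoeffding's lemma and the variational formula for relative entropy. Both routes give better dependence on $m$, at the cost of work that the limit theorem does not need.

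### 3.3 Limits on further improvement

Let $U_1,U_2,\ldots$ be any independent variables in $[0,1]$ with mean $1/2$. Lemma A.4 constructs a deliberately artificial problem, with two rules and one unbiased estimator, for which

$$B(2,n,K)=-B^*(2,n,K)=\frac12\,E\left|\frac1K\sum_{k=1}^K U_k-\frac12\right|. \tag{7}$$

This identity has four consequences.

First, given independent $Z_k\in[0,1]$, take $U_k=(1+Z_k-E[Z_k])/2$. The theorem then says that $E|K^{-1}\sum_k(Z_k-E[Z_k])|\to0$. Hence every proof of the theorem also proves the weak law of large numbers for such variables. Ours consists of the textbook variance proof of that law and one further observation, that a sum of squares is at least each of its terms.

Second, for fair coin flips $U_k\in\{0,1\}$, the right side of Equation (7) is at least $1/\sqrt{48K}$. The exponent of $K$ in Equation (5) is therefore optimal.

Third, $B$ is strictly positive for these coin flips. The nonpositivity asserted in the first lemma of Yousefi *et al.* (2011) thus holds for $B^*$ but can fail for $B$.

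Fourth, if one coin-flip dataset is reused $K$ times, then the estimator remains unbiased but $B=-B^*=1/4$ for every $K$. Some restriction on dependence between datasets is necessary.

### 3.4 Concluding remarks

Averaging does not have to identify the best rule in order to remove multiple-rule bias. With unbiased estimators and enough independent datasets, the averaged estimate is accurate for every model at once, and hence for whichever model is reported. The bound on $|B|$ accordingly holds for any data-dependent choice among the $m$ models. It is a worst-case bound, and it may be very conservative for the few datasets available in a typical study.

## APPENDIX A

The first proof below is the complete proof of the main theorem. The lemmas after it cover the second reading of the bias and the supplementary claims of Section 3. Throughout, true and estimated errors lie in $[0,1]$.

**THEOREM A.1.** *For unbiased estimators and pairwise independent datasets, $|B(m,n,K)|\le\sqrt{m/K}$. In particular, $\lim_{K\to\infty}B(m,n,K)=0$.*

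PROOF. Let

$$D^{i,j}=\frac1K\sum_{k=1}^K\left(\varepsilon_{\rm est}^{i,j,k}-\varepsilon_{\rm true}^{i,k}\right). \tag{A.1}$$

For fixed $i,j$, the $K$ summands are pairwise independent, have mean zero and lie in $[-1,1]$, so $E[(D^{i,j})^2]\le1/K$. By definition, $B(m,n,K)=E[D^{i_{\min},j_{\min}}]$. Hence

$$B(m,n,K)^2\le E\left[(D^{i_{\min},j_{\min}})^2\right]\le E\Big[\sum_{i,j}(D^{i,j})^2\Big]\le\frac mK.\qquad\square \tag{A.2}$$

**LEMMA A.2.** *Under the same assumptions, $-\frac12\sqrt{m/K}\le B^*(m,n,K)\le0$.*

PROOF. Replace $\varepsilon_{\rm true}^{i,k}$ by its mean in Equation (A.1). Then $E[D^{i_{\min},j_{\min}}]=B^*$. A variable in $[0,1]$ with mean $\mu$ has variance at most $\mu-\mu^2\le1/4$, so the chain (A.2) gives $(B^*)^2\le m/(4K)$.

The sign follows as in Yousefi *et al.* (2011). A minimum is at most each of its entries, so unbiasedness gives $E[\varepsilon_{\rm est}^{\min}(K)]\le T^i$ for every $i$. Thus $E[\varepsilon_{\rm est}^{\min}(K)]-T^{i_{\min}}$ is never positive, and its mean is $B^*$. □

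The last sentence also shows that if the expectation over $i_{\min}$ is omitted from Equation (4), then the resulting random bias has mean absolute value $|B^*|$, which tends to zero.

**LEMMA A.3.** *Suppose that the datasets are pairwise independent and that every difference $\varepsilon_{\rm est}^{i,j,k}-\varepsilon_{\rm true}^{i,k}$ has mean in $[-\beta,\beta]$ and root-mean-square at most $\rho$. Then Equation (6) holds.*

PROOF. With $D^{i,j}$ as in Equation (A.1), put $b^{i,j}=E[D^{i,j}]$. Then $|b^{i,j}|\le\beta$ and $\mathrm{Var}[D^{i,j}]\le\rho^2/K$. The chain (A.2), applied to $D^{i,j}-b^{i,j}$, gives

$$\left|B(m,n,K)-E[b^{i_{\min},j_{\min}}]\right|\le\rho\sqrt{m/K}.$$

Since $|E[b^{i_{\min},j_{\min}}]|\le\beta$, the claim follows. □

**LEMMA A.4.** *Let $U_1,U_2,\ldots$ be independent variables in $[0,1]$ with mean $1/2$. For every $n\ge1$, there are populations $F_k$, two classification rules and one estimator, unbiased on these populations, such that Equation (7) holds for independent datasets. For fair coin flips, its right side is at least $1/\sqrt{48K}$.*

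PROOF. Under $F_k$, let the label be $0$ and the feature vector be $(U,V)$, where $U$ has the law of $U_k$ and $V$ is independently uniform on $[0,1]$. Identify $U_k$ with the first feature of the first point of dataset $k$. Let $\Psi_1$ design the classifier that labels $(u,v)$ as $1$ exactly when $v\le U_k$, and let $\Psi_2$ design its complement. Their true errors are $U_k$ and $1-U_k$.

Let the estimator report $1/4$ plus half the area of the part of the unit square labeled $1$. Then

$$\varepsilon_{\rm est}^{i,1,k}=\tfrac14+\tfrac12\,\varepsilon_{\rm true}^{i,k}.$$

Estimated and true errors both have mean $1/2$, so the estimator is unbiased and $T^1=T^2=1/2$.

Put $W=|K^{-1}\sum_kU_k-1/2|$. The selected rule has average true error $1/2-W$ and average estimated error $1/2-W/2$. Therefore $B=E[W]/2$ and $B^*=-E[W]/2$, which is Equation (7). This calculation does not use independence, so it also applies when one dataset is reused.

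For independent fair coin flips, let $S=\sum_k(2U_k-1)$. Then $E[S^2]=K$ and $E[S^4]=3K^2-2K\le3K^2$. Hölder's inequality,

$$E[S^2]\le(E|S|)^{2/3}(E[S^4])^{1/3},$$

gives $E|S|\ge\sqrt{K/3}$. Hence $E[W]/2=E|S|/(4K)\ge1/\sqrt{48K}$. □
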